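# Width-Independent Generalization of Fully-Trained Deep Neural Networks under the Maximal-Update Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the maximal-update (μP) scaling, a deep network with Gaussian initial weights learns features in every layer, however wide it is. Known generalization bounds for this model grow with the width unless all but the last two layers are frozen. We remove this dependence at every fixed depth. Consider all networks whose weights lie within distance $R$ of the initialization, in the metric that defines μP training. For bounded analytic activations such as tanh, we prove that their Rademacher complexity on $n$ samples is at most $\mathrm{poly}(R,\log n)/\sqrt n$, for every width and every input dimension. The rate in $n$ is optimal up to logarithms. For arbitrary Lipschitz activations, including ReLU, we prove a bound $\mathrm{poly}(R,\log n)\,n^{-c}$ with a universal $c>0$. These results give generalization guarantees along the whole training trajectory, and a function space of controlled complexity for the infinite-width μP limit. The main tool is a map that halves the width of a network, halves its relative entropy with respect to the Gaussian law, and nearly preserves its output.

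## 1. Introduction

A two-layer neural network (NN) in the mean-field scaling can be made arbitrarily wide without losing its ability to generalize. After a bounded amount of training it lies in a ball of the Barron space, whose Rademacher complexity is $O(n^{-1/2})$ (Bach, 2017; E et al., 2022). Chen, Vanden-Eijnden and Bruna (2026) extended this picture to partially-trained three-layer (P-3L) NNs, in which the first layer is random and frozen. They also noted that the function spaces associated with the μP limit of deep networks (Yang and Hu, 2021) had not been derived.

We study that model with all $L\ge2$ layers trained:

$$
h^1(x)=W^1x,\qquad h^l(x)=\frac{W^l\sigma(h^{l-1}(x))}{\sqrt m}\quad(2\le l\le L-1),\qquad f_\theta(x)=\frac{a\cdot\sigma(h^{L-1}(x))}{m}. \tag{1}
$$

Here $W^1\in\mathbb R^{m\times d}$, $W^l\in\mathbb R^{m\times m}$ and $a\in\mathbb R^m$. The parameter $\theta=(W^1,\dots,W^{L-1},a)$ is initialized at a standard Gaussian $\theta_0$. Taking $L=3$ and freezing $W^1$ gives the P-3L model with scaling exponent $\alpha=1/2$.

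Training for a bounded time moves $\theta$ by $O(\sqrt m)$ in Euclidean norm, which is enough to change every feature by order one. The relevant class is therefore

$$
\mathcal F_{m,R}(\theta_0)=\{f_\theta:\ |\theta-\theta_0|\le R\sqrt m\}. \tag{2}
$$

We ask whether its complexity tends to zero with $n$, uniformly in $m$ and $d$.

With a frozen first layer, the initial weights contribute a fixed random function to each neuron, and a contraction argument removes it. This argument fails once the lower layers move. Their features can become correlated with the initial matrices above them, and the matrices $W^l_0/\sqrt m$ have Frobenius norm of order $\sqrt m$. We show that the answer is nevertheless positive, because these matrices are Gaussian.

### 1.1 Related works

**Function spaces of multi-layer NNs.** Width-independent bounds are known when the path norm or the product of Frobenius norms is bounded (Golowich et al., 2018). The corresponding function spaces are studied by E and Wojtowytsch (2020), Chen (2024), and Nakhleh and Nowak (2026). These norms suit the scaling with $1/m$ in every layer. For (1), the product of Frobenius norms is already of order $m^{(L-2)/2}$ at initialization. The closest result to ours is the $O(n^{-1/2})$ bound of Chen, Vanden-Eijnden and Bruna (2026) for the P-3L limit, based on a transport distance from the initial law of the neurons.

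**Distance from initialization.** Nagarajan and Kolter (2019) argued that this distance should control generalization independently of the width. For the class (2), the bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) are of order at least $\sqrt{m/n}$. Daniely and Granot (2019) obtain sharper covering numbers for analytic activations. In the normalization (1), their $\epsilon$-covers have logarithmic size $\tilde O(\max\{m,\epsilon^{-2}\})$, so they still require $n\gtrsim m$. For two layers, bounds with no or only logarithmic dependence on the width are given by Magen and Shamir (2023) and Daniely and Granot (2024). Bounds based on the tangent kernel (Cao and Gu, 2019) apply when $R\to0$ as $m\to\infty$.

**The μP limit.** Yang and Hu (2021) construct the limit for finitely many gradient steps. Chen, Yang, Zhao and Gu (2025) show that its features remain linearly independent. Neither work bounds the test error.

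**Techniques.** Adding noise to the weights is standard in PAC-Bayesian analysis, which Audibert and Bousquet (2007) combined with chaining. For two layers, Chen, Cao, Gu and Zhang (2020) bound the Rademacher complexity by the relative entropy of a single neuron. The use of analyticity to obtain an unbiased random version of a network is due to Daniely and Granot (2019). They use Taylor series, whereas we use complex noise. We also use row sampling as in Rudelson (1999), decoupling as in Vershynin (2012), Gaussian conditioning as in Bayati and Montanari (2011), and conditioning on a few coordinates as in Raghavendra and Tan (2012).

### 1.2 Our contributions

- We prove, to our knowledge, the first Rademacher complexity bounds for (2) with $L\ge3$ that vanish with $n$ uniformly in the width. They are also independent of the dimension.
- We deduce a generalization bound that applies to any training algorithm through the distance it travels. For gradient flow, it grows polynomially in time.
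- We define a function space that contains the μP limits, and we bound its Rademacher complexity.

| Main results | Statement | Examples of $\sigma$ |
|---|---|---|
| Complexity $\tilde O(n^{-1/2})$ | Theorem 1 | tanh, sigmoid, erf, sin |
| Complexity $\tilde O(n^{-c})$ | Theorem 2 | ReLU, GELU, SiLU, softplus |
| Generalization during training | Corollary 3 | all of the above |
| Infinite-width function space | Corollary 4 | all of the above |

## 2. Problem setup

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times[-1,1]$ with $|x|\le1$. Let $S=\{(x_k,y_k)\}_{k\le n}$ be an i.i.d. sample, independent of $\theta_0$. The population and empirical risks are

$$
\mathcal R(f)=\tfrac12\mathbb E(f(x)-y)^2,\qquad \widehat{\mathcal R}(f)=\frac1{2n}\sum_k(f(x_k)-y_k)^2 .
$$

Gradient flow under μP is $\dot\theta_t=-m\nabla_\theta\widehat{\mathcal R}(f_{\theta_t})$. With $\mathcal L_t=\widehat{\mathcal R}(f_{\theta_t})$, we have $|\dot\theta_t|^2=-m\dot{\mathcal L}_t$. Hence

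$$
\frac{|\theta_t-\theta_0|}{\sqrt m}\le\int_0^t(-\dot{\mathcal L}_s)^{1/2}ds\le\sqrt{t\mathcal L_0}. \tag{3}
$$

For $\tau$ uniform on $\{\pm1\}^n$, we write

$$
X_\tau(\theta)=\frac1n\sum_k\tau_kf_\theta(x_k),\qquad \widehat{\mathrm{Rad}}_S(\mathcal F)=\mathbb E_\tau\sup_{f\in\mathcal F}\frac1n\sum_k\tau_kf(x_k).
$$

### 2.1 Additional notations

Constants $C$ depend only on $L$ and $\sigma$, and may change from line to line. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|f\|_n^2=n^{-1}\sum_kf(x_k)^2$. The sub-Gaussian norm is $\|Z\|_{\psi_2}=\inf\{t:\mathbb Ee^{Z^2/t^2}\le2\}$.

The normalized features are $\Phi^0_k=x_k$ and $\Phi^l_k=\sigma(h^l(x_k))/\sqrt m$, so that $h^l(x_k)=W^l\Phi^{l-1}_k$. For real or complex parameters, define the convex set

$$
\mathcal G_b=\Big\{\theta:\ \max\big(\max_k|W^1x_k|,\ \|W^2\|,\dots,\|W^{L-1}\|,\ |a|\big)\le b\sqrt m\Big\}.
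$$

We use three standard facts.

- **(F1)** If $g$ is a standard Gaussian vector and $F$ is $K$-Lipschitz, then $\mathbb Ee^{\lambda(F(g)-\mathbb EF(g))}\le e^{\lambda^2K^2/2}$. This also holds for $g$ conditioned on a convex set of positive measure, since that law is a 1-Lipschitz image of the Gaussian (Caffarelli, 2000).
- **(F2)** For symmetric $p\times p$ matrices $M_i$ and independent uniform signs, $\mathbb E\|\sum\pm M_i\|\le\sqrt{2\log(2p)}\,\|\sum M_i^2\|^{1/2}$ (Tropp, 2015).
- **(F3)** For any event $E$, $Q(E)\log(1/\gamma(E))\le \mathrm{KL}(Q\|\gamma)+\log2$. If $\gamma$ is a product measure, the relative entropies of two disjoint blocks of coordinates sum to at most $\mathrm{KL}(Q\|\gamma)$.

## 3. Complexity Measures and Function Spaces

We consider two classes of activation functions.

**Assumption 1.** For some $\eta>0$, $\sigma$ extends to a bounded holomorphic function on $\{|\mathrm{Im}\,z|<4\eta\}$.

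**Assumption 2.** $\sigma$ is Lipschitz.

For $R\ge0$ and $\delta\in(0,1)$, put $\Lambda=R+\sqrt{\log(en/\delta)}$.

**Theorem 1 (Analytic activations).** *Suppose Assumption 1 holds. For all $m,d,n\ge1$ and all $x_1,\dots,x_n$ in the unit ball, with probability at least $1-\delta$ over $\theta_0$,*

$$
\widehat{\mathrm{Rad}}_S(\mathcal F_{m,R}(\theta_0))\le\frac{C\Lambda^{L^2}\log^{9/2}(en)}{\sqrt n}.
$$

**Theorem 2 (Lipschitz activations).** *There is a universal constant $c>0$ such that, under Assumption 2 and in the same setting, with probability at least $1-\delta$,*

$$
\widehat{\mathrm{Rad}}_S(\mathcal F_{m,R}(\theta_0))\le C\Lambda^{2L}n^{-c}.
$$

The theorems are proved in Sections 5 and 6. The exponent $1/2$ in Theorem 1 cannot be improved. Indeed, varying $a$ alone gives complexity

$$
\frac Rn\,\mathbb E_\tau\Big|\sum_k\tau_k\Phi^{L-1}_k\Big|\ge \frac{R\min_k|\Phi_k^{L-1}|}{\sqrt{2n}}
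$$

by the Khintchine–Kahane inequality. Below, $\varepsilon_n(R,\delta)$ denotes the bound in whichever theorem applies.

### 3.1 Generalization during training

Let $\bar f$ denote $f$ clipped to $[-1,1]$.

**Corollary 3.** *With probability at least $1-\delta$ over $S$ and $\theta_0$, every $\theta$ satisfies*

$$
|\mathcal R(\bar f_\theta)-\widehat{\mathcal R}(\bar f_\theta)|\le C\varepsilon_n\big(|\theta-\theta_0|/\sqrt m,\ \delta\big).
$$

*In particular, under Assumption 1, gradient flow satisfies, for all $t\ge0$ simultaneously,*

$$
\mathcal R(\bar f_{\theta_t})\le\mathcal L_t+\frac{C\big(t\mathcal L_0+\log(en/\delta)\big)^{L^2/2}\log^{9/2}(en)}{\sqrt n}.
$$

The first bound covers stochastic gradients, momentum and data-dependent stopping. It also gives an a priori guarantee: a minimizer of $\widehat{\mathcal R}(\bar f)$ over (2) has excess risk at most $C\varepsilon_n(R,\delta)$ within that class.

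### 3.2 A function space for the infinite-width limit

For a function $f$ on the unit ball, let $\mathscr C_L(f)$ be the infimum of all $R$ such that, for every finite set $X$ and every $\epsilon>0$,

$$
\lim_{m\to\infty}\mathbb P\Big(\exists g\in\mathcal F_{m,R}(\theta_0):\ \max_{x\in X}|g(x)-f(x)|\le\epsilon\Big)=1 .
$$

**Corollary 4.** *For every $R$ and every sample, $\widehat{\mathrm{Rad}}_S(\{f:\mathscr C_L(f)\le R\})\le\varepsilon_n(R+1,1/2)$.*

*Suppose also that $\sigma$ is $C^1$. Fix a training set, a step size, and a number of μP steps of gradient descent or SGD with given batches. Then any deterministic pointwise limit in probability of the trained outputs, as $m\to\infty$, has finite $\mathscr C_L$.*

Both corollaries are proved in Appendix A.

## 4. From a Ball to the Gaussian Measure

The first step replaces the supremum over a ball by a question about Gaussian networks. After adding a little noise, a point of the ball is unlikely to fall in any set of Gaussian measure $e^{-Am}$, where $A$ does not depend on $m$.

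Let $\Gamma$ be an array shaped like $\theta$ and independent of $\theta_0$. Its entries are independent, and are either real standard Gaussians or complex with independent standard Gaussian real and imaginary parts.

**Lemma 5.** *Let $\rho,\kappa\in(0,1]$, and let $\gamma$ be the law of $\rho\theta_0+\kappa\Gamma$. Let $\theta$ be a real measurable function of $\theta_0$ with $|\theta-\theta_0|\le R\sqrt m$, and put*

$$
A=R^2/\kappa^2+2\log(4n/\delta). \tag{4}
$$

*If $\gamma(E)\le e^{-Am}$ and $\mathbb P(\mathcal E)\ge\delta/4$, then $\mathbb P(\rho\theta+\kappa\Gamma\in E\mid\mathcal E)\le1/n$.*

*Proof.* Given $\theta_0$, the law of $\rho\theta+\kappa\Gamma$ is a shift of the law of $\rho\theta_0+\kappa\Gamma$. The relative density has second moment at most $e^{R^2m/\kappa^2}$. By Cauchy–Schwarz, the unconditional probability is at most $\gamma(E)^{1/2}e^{R^2m/(2\kappa^2)}\le\delta/(4n)$. ∎

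Real noise biases the output, and making the bias negligible would force $A$ to grow polynomially in $n$. Complex noise avoids this, because holomorphic functions have the mean value property.

Under Assumption 1, choose a smooth $\chi$ that equals $1$ on $[-2\eta,2\eta]$ and vanishes outside $[-3\eta,3\eta]$. Set $\tilde\sigma(z)=\chi(\mathrm{Im}\,z)\sigma(z)$. By Cauchy's estimates, $\tilde\sigma$ and each of its real derivatives are bounded on $\mathbb C$. For complex $\theta$, we define $h^l$ and $\Phi^l$ with $\tilde\sigma$ in place of $\sigma$, and let $f_\theta$ be the real part of the output in (1). The dot product is taken without conjugation.

**Lemma 6 (Complex noise is almost unbiased).** *There is $c_0=c_0(L,\sigma)\in(0,1)$ with the following property. Let $b\ge1$ and $\kappa=c_0b^{1-L}$. For every real $\theta\in\mathcal G_b$, complex $\Gamma$ and $k\le n$,*

$$
\big|\mathbb E[f_{\theta+\kappa\Gamma}(x_k)\mid\Gamma\in\mathcal G_b]-f_\theta(x_k)\big|\le Ce^{-b^2}.
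$$

The proof is in Appendix B.

## 5. Halving the Width

In this section Assumption 1 holds. The measure $\gamma_m$ is the law of $\theta_0+\kappa\Gamma$ at width $m$, with complex $\Gamma$. All constants are uniform in $\kappa\in(0,1]$.

A direct change of measure bounds $X_\tau$ only by a multiple of $\sqrt{Am/n}$ outside a set of measure $e^{-Am}$. We remove the factor $m$ by comparing networks of successive widths.

### 5.1 A weak distance between feature maps

Discarding half of one layer can change the pre-activations of the next layer by order one. We therefore need a distance that does not compare neurons individually.

Identify a vector $\Phi_k\in\mathbb C^m$ with the real $m\times2$ matrix of its real and imaginary parts. An array $\Phi=(\Phi_1,\dots,\Phi_n)$ is then a real $m\times2n$ matrix. Define the pseudo-metric

$$
D(\Phi,\Psi)=\frac{\|\Phi-\Psi\|}{\sqrt n}+\Big(\frac1n\sum_k|\Phi_k^\top\Phi_k-\Psi_k^\top\Psi_k|^2\Big)^{1/2}.
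$$

A Gaussian layer is stable for this distance, outside an event of probability $e^{-Am}$. This rests on the following inequality. For a vector field $U$, write $\mathrm{Div}\,U(\omega)=\omega\cdot U(\omega)-\mathrm{div}\,U(\omega)$.

**Lemma 7.** *Let $U:\mathbb R^N\to\mathbb R^N$ be smooth with bounded derivatives, and suppose $|U|\le K$ and $|\Delta U|\le K$ everywhere. For standard Gaussian $\omega$, we have $\|\mathrm{Div}\,U(\omega)\|_{\psi_2}\le CK$, with $C$ independent of $N$.*

**Lemma 8 (Stability of one layer).** *Let $\Phi,\Psi$ be fixed arrays with $|\Phi_k|,|\Psi_k|\le\sup|\tilde\sigma|$. Let $W$ be distributed as an $m\times m$ layer under $\gamma_m$. Put $\Phi^+_k=\tilde\sigma(W\Phi_k)/\sqrt m$ and $\Psi^+_k=\tilde\sigma(W\Psi_k)/\sqrt m$. For $A\ge1$, with probability at least $1-e^{-Am}$,*

$$
D(\Phi^+,\Psi^+)\le C\big(\sqrt A\,D(\Phi,\Psi)+m^{-1/2}\big).
$$

Both lemmas are proved in Appendix C.

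### 5.2 The halving map

For $m\ge2$, let $m'=\lfloor m/2\rfloor$. A *random half* $I$ contains one index from each pair $\{2i-1,2i\}$, $i\le m'$, chosen uniformly and independently. After a rotation, the neurons in $I$ approximate the whole layer.

**Lemma 9.** *Let $\Psi$ have entries of modulus at most $\sup|\tilde\sigma|/\sqrt m$. Let $\Psi'=\sqrt{m/m'}\,\Psi_I$ consist of its rescaled rows in a random half. There is a real $m\times m'$ matrix $O=O(\Psi,I)$ with orthonormal columns such that*

$$
\mathbb E_ID(\Psi,O\Psi')\le C\log^{3/2}(m)/\sqrt m .
$$

The rotation can be absorbed into the next weight matrix without changing its Gaussian law. Doing this in every layer gives the following result.

**Lemma 10 (Halving).** *There is a randomized map $\theta\mapsto\theta'$ from width $m$ to width $m'$, depending only on the inputs, with two properties. Let $\theta\sim Q$, and let $Q'$ be the law of $\theta'$.*

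1. *$\mathrm{KL}(Q'\|\gamma_{m'})\le\frac12\mathrm{KL}(Q\|\gamma_m)$.*
2. *If $Q\le e^{Am}\gamma_m$ with $A\ge1$, and $\beta\in[e^{-m},1]$, then with probability at least $1-\beta$,*
$$
\|f_\theta-f_{\theta'}\|_n\le\frac{CA^{(L-1)/2}\log^{3/2}m}{\beta\sqrt m}.
$$

Lemmas 9 and 10 are proved in Appendix D. The increment $f_\theta-f_{\theta'}$ has size about $m^{-1/2}$, which offsets the factor $\sqrt m$ in the change of measure. Chaining down to width one gives the main estimate, proved in Appendix E.

**Proposition 11.** *For every $m\ge1$ and $A\ge1$, there are numbers $q_\tau\ge0$ such that*

$$
\gamma_m(X_\tau>q_\tau)\le e^{-Am},\qquad \mathbb E_\tau q_\tau\le CA^{L/2}\log^{9/2}(en)/\sqrt n .
$$

### 5.3 Proof of Theorem 1

Take $b=C\Lambda$ with $C\ge2$ large. By (F1) and the bound $\mathbb E\|W_0^l\|\le2\sqrt m$ for $l\ge2$,

$$
\mathbb P(\theta_0\in\mathcal G_{b/2})\ge1-\delta/2,\qquad \mathbb P(\Gamma\in\mathcal G_b)\ge1/2 .
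$$

When $\theta_0\in\mathcal G_{b/2}$, the whole ball in (2) lies in $\mathcal G_b$.

Let $\mathcal E_0\subset\{\theta_0\in\mathcal G_{b/2}\}$ be any event determined by $\theta_0$ with probability at least $\delta/2$. Put $\mathcal E=\mathcal E_0\cap\{\Gamma\in\mathcal G_b\}$. For each $\tau$, let $\theta_\tau=\theta_\tau(\theta_0)$ be a measurable maximizer of $X_\tau$ over the ball.

Take $\kappa$ from Lemma 6 and $A$ from (4), so that $A\le Cb^{2L}$. On $\mathcal E$ we have $|X_\tau(\theta_\tau+\kappa\Gamma)|\le Cb$. Lemma 6, followed by Lemma 5 with $\rho=1$ and Proposition 11, gives

$$
\mathbb E[X_\tau(\theta_\tau)\mid\mathcal E_0]\le\mathbb E[X_\tau(\theta_\tau+\kappa\Gamma)\mid\mathcal E]+Ce^{-b^2}\le q_\tau+Cb/n .
$$

Averaging over $\tau$,

$$
\mathbb E\big[\widehat{\mathrm{Rad}}_S(\mathcal F_{m,R}(\theta_0))\mid\mathcal E_0\big]\le Cb^{L^2}\log^{9/2}(en)/\sqrt n . \tag{5}
$$

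Suppose the complexity exceeded the right side of (5) with probability greater than $\delta$. The intersection of that event with $\{\theta_0\in\mathcal G_{b/2}\}$ would be an admissible $\mathcal E_0$ violating (5). ∎

## 6. Lipschitz Activations

Lemmas 6 and 8 use smoothness, and Lemma 9 uses boundedness. Without these properties we compress the network differently. We describe each feature vector by its projection onto the features of a few sample points, together with the length of the remainder. The remainder acts on the next layer as independent Gaussian noise. This resembles the input-dependent smoothing found by Chen, Vanden-Eijnden and Bruna (2026) in the P-3L limit.

**Proposition 12.** *Suppose Assumption 2 holds, and let $\gamma$ be the real standard Gaussian law. There is a universal $p\ge1$ such that, for all $A,b\ge1$ and $\epsilon\in(0,1)$, there are numbers $q_\tau\ge0$ with*

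$$
\gamma(\mathcal G_b\cap\{X_\tau>q_\tau\})\le e^{-Am},\qquad \mathbb E_\tau q_\tau\le\epsilon+\frac{M^p}{\sqrt n},\qquad M=\frac{CAb^L\log(en)}{\epsilon}.
$$

The proof is in Appendix F.

*Proof of Theorem 2.* Take $b,\mathcal E_0,\mathcal E,\theta_\tau$ as in Section 5.3, now with real $\Gamma$. Set $c=1/(6p+2)$ and $\epsilon=b^Ln^{-c}$. Since $|f_\theta(x_k)|\le Cb^L$ on $\mathcal G_b$, the claim is immediate if $\epsilon\ge1$.

Otherwise let $\tilde\theta_\tau=\sqrt{1-\epsilon^2}\,\theta_\tau+\epsilon\Gamma$. On $\mathcal E$ we have $\tilde\theta_\tau\in\mathcal G_{2b}$ and $\tilde\theta_\tau-\theta_\tau\in\mathcal G_{2\epsilon b}$. Changing one layer at a time gives

$$
|X_\tau(\tilde\theta_\tau)-X_\tau(\theta_\tau)|\le C\epsilon b^L .
$$

Apply Lemma 5 with $\kappa=\epsilon$ and $\rho=\sqrt{1-\epsilon^2}$, and apply Proposition 12 with $2b$. Here $A\le Cb^2/\epsilon^2$ and $M\le Cb^{3L}/\epsilon^3=Cn^{3c}$. The left side of (5) is therefore at most

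$$
C\big(\epsilon b^L+n^{3pc-1/2}+b^L/n\big)\le Cb^{2L}n^{-c}.
$$

We conclude as in Section 5.3. ∎

## 7. Conclusions and Limitations

At any fixed depth, the distance from a Gaussian initialization controls the generalization gap of a fully-trained μP network, uniformly in the width and the dimension. The proof works at finite width and does not require the training dynamics to have a limit.

Several questions remain open. We bound the gap between test and training error, but we do not show that training reaches a small error. The power $L^2$ in Theorem 1 is probably too large, and the constants are not meant to be numerically useful. For ReLU, the exponent $c$ produced by our proof is small, and we do not know whether the rate $n^{-1/2}$ holds. Finally, $\mathscr C_L$ is defined through finite networks, and an intrinsic description of it is still missing.

## Appendix A. Proofs of Corollaries 3 and 4

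**Corollary 3.** The clipped loss takes values in $[0,2]$ and is 2-Lipschitz in $f(x)$. By symmetrization, contraction and McDiarmid's inequality (Mohri et al., 2018), any fixed class $\mathcal F$ satisfies, with probability $1-\delta'$,

$$
\sup_{f\in\mathcal F}|\mathcal R(\bar f)-\widehat{\mathcal R}(\bar f)|\le4\,\widehat{\mathrm{Rad}}_S(\mathcal F)+C\sqrt{\log(e/\delta')/n}.
$$

Apply this conditionally on $\theta_0$, and apply Theorem 1 or 2 conditionally on $S$. Do so for every $R=j\in\{1,2,\dots\}$ with $\delta'=\delta/(4j^2)$. A union bound gives the first claim. The second follows from (3) and $\widehat{\mathcal R}(\bar f)\le\widehat{\mathcal R}(f)$.

**Corollary 4.** For each of the $2^n$ sign vectors, choose any $f_\tau$ with $\mathscr C_L(f_\tau)\le R$. With probability tending to one, all of them are within $\epsilon$ of $\mathcal F_{m,R+1}(\theta_0)$ on the sample. Taking $\delta=1/2$ in the relevant theorem gives

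$$
\mathbb E_\tau\frac1n\sum_k\tau_kf_\tau(x_k)\le\varepsilon_n(R+1,1/2)+\epsilon ,
$$

which proves the first claim.

On $\mathcal G_b$ with $b\ge1$, the chain rule gives $\sqrt m\,|\nabla_\theta f_\theta(x_k)|\le Cb^{L-1}$, and $|f_\theta(x_k)|\le Cb^L$. A μP step of size $s$ therefore has length at most $Csb^{2L-1}\sqrt m$. For $b$ a large constant, $\mathbb P(\theta_0\in\mathcal G_b)\to1$. The second claim follows by induction on the number of steps. ∎

## Appendix B. Proof of Lemma 6

Fix $x=x_k$. Expectations are over $\Gamma$ conditioned on $\mathcal G_b$. This law is invariant under multiplication by complex numbers of modulus one.

Write $h^l$ for the pre-activations at $\theta$, and $H^l(\zeta)$ for those at $\theta+\zeta\Gamma$. Let $h^L$ and $H^L(\zeta)$ be the outputs before taking real parts. Let $|v|_*$ be the root mean square of the coordinates of $v$. Put $r_l=2^{L-l}\kappa$, and take $c_0$ small enough that $r_1\le1$.

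**Step 1: concentration.** For $|\zeta|\le r_1$ and $l\ge2$, we have $\|W^l+\zeta\Gamma^l\|\le2b\sqrt m$. By induction on $l$, the map $\Gamma\mapsto H^l(\zeta)$ is $C|\zeta|b^{l-1}$-Lipschitz on $\mathcal G_b$ for the Euclidean norms. For $l\le L-1$, this constant is at most $Cc_0/b$. If $c_0$ is small enough, (F1) gives, for every neuron $i$,

$$
\mathbb E\big(|H_i^l(\zeta)-\mathbb EH_i^l(\zeta)|-\eta\big)_+^2\le e^{-4b^2}. \tag{6}
$$

**Step 2: a holomorphic comparison network.** For each $\Gamma$, we construct $\hat H^l$, holomorphic near $\{|\zeta|\le r_l\}$, with $\hat H^l(0)=h^l$. Start with $\hat H^1=H^1$. Given $\hat H^l$, call neuron $i$ *bad* if

$$
\max_{|\zeta|\le r_{l+1}}|\hat H_i^l(\zeta)-h_i^l|\ge2\eta .
$$

Let a bad neuron output the constant $\sigma(h_i^l)$. Let every other neuron output $\sigma(\hat H_i^l(\zeta))$, which is holomorphic and equals $\tilde\sigma(\hat H_i^l(\zeta))$ on the smaller disc. Define $\hat H^{l+1}(\zeta)$ by applying the next linear layer of $\theta+\zeta\Gamma$ to these outputs.

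**Step 3: comparison.** Let

$$
E_l=\sup_{|\zeta|\le r_l}\big(\mathbb E|H^l(\zeta)-\hat H^l(\zeta)|_*^2\big)^{1/2},\qquad\text{so that } E_1=0 .
$$

The vector $\mathbb EH^l(\zeta)$ depends only on $|\zeta|$, and the average of $\hat H^l$ over a centered circle is $h^l$. Hence

$$
|\mathbb EH^l(\zeta)-h^l|_*\le E_l\qquad(|\zeta|\le r_l). \tag{7}
$$

Put $u_i(\zeta)=(|\hat H_i^l(\zeta)-h_i^l|-\eta)_+^2$. By (6), (7) and the triangle inequality,

$$
\mathbb E\frac1m\sum_iu_i(\zeta)\le(2E_l+e^{-2b^2})^2\qquad(|\zeta|=r_l).
$$

Each $u_i$ is nonnegative and subharmonic. By the Poisson formula, its maximum on $\{|\zeta|\le r_l/2\}$ is at most three times its average on $\{|\zeta|=r_l\}$. The expected fraction of bad neurons is therefore at most $3\eta^{-2}(2E_l+e^{-2b^2})^2$.

Since $\tilde\sigma$ is bounded and Lipschitz, it follows that $E_{l+1}\le Cb(E_l+e^{-2b^2})$. Thus $E_L\le Cb^{L-1}e^{-2b^2}\le Ce^{-b^2}$. Now use (7) with $l=L$ and $\zeta=r_L=\kappa$. ∎

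## Appendix C. Proofs of Lemmas 7 and 8

### C.1 Proof of Lemma 7

Let $\omega'$ be an independent copy of $\omega$, and let $P_sY(\omega)=\mathbb E_{\omega'}Y(\omega+\sqrt s\,\omega')$. For a bounded vector field $Y$, Gaussian integration by parts gives

$$
\mathrm{Div}\,P_sY(\omega)=\mathbb E_{\omega'}\big[(\omega-\omega'/\sqrt s)\cdot Y(\omega+\sqrt s\,\omega')\big].
$$

The jointly Gaussian vectors $\omega-\omega'/\sqrt s$ and $\omega+\sqrt s\,\omega'$ are uncorrelated, hence independent. Given the second, the bracket is a centered Gaussian with variance at most $(1+1/s)\sup|Y|^2$. Jensen's inequality then gives

$$
\|\mathrm{Div}\,P_sY\|_{\psi_2}\le C\sqrt{1+1/s}\,\sup|Y| .
$$

By the heat equation, $U=P_1U-\frac12\int_0^1P_s\Delta U\,ds$. Since $\sqrt{1+1/s}$ is integrable on $(0,1)$, the triangle inequality finishes the proof. ∎

### C.2 Proof of Lemma 8

Write $D=D(\Phi,\Psi)$. Let $\psi:\mathbb R^2\to\mathbb R$ be one of five functions: $\mathrm{Re}\,\tilde\sigma$, $\mathrm{Im}\,\tilde\sigma$, their squares, or their product. Let $\Xi$ be the $m\times n$ matrix

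$$
\Xi_{ik}=n^{-1/2}\big[\psi((W\Phi_k)_i)-\psi((W\Psi_k)_i)\big].
$$

The first two choices of $\psi$ control the operator norm in $D(\Phi^+,\Psi^+)$. The other three control its second term, through the vector $m^{-1}\Xi^\top\mathbf 1$. It therefore suffices to show, for each $\psi$, that

$$
\|\Xi\|\le C(1+D\sqrt{Am}) \tag{8}
$$

with probability at least $1-e^{-Am}/5$. The rows $\xi_i$ of $\Xi$ are independent and satisfy $|\xi_i|\le C$.

**Step 1: each row has sub-Gaussian marginals.** We claim that

$$
\|\langle\xi_i,\varphi\rangle\|_{\psi_2}\le CD\qquad\text{for every unit vector }\varphi\in\mathbb R^n. \tag{9}
$$

A row of $W$ equals $\alpha g+\mathrm i\kappa g'$, where $\alpha=\sqrt{1+\kappa^2}$ and $g,g'$ are independent standard Gaussian vectors. If $\Phi_k=u+\mathrm iv$, the real and imaginary parts of the pre-activation are $V_k^\top(g,g')$, where

$$
V_k=\begin{pmatrix}\alpha u&\alpha v\\-\kappa v&\kappa u\end{pmatrix}.
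$$

Define $V_k'$ from $\Psi_k$ in the same way. Let $V,V'$ be the matrices obtained by placing these blocks side by side. Then

$$
\|V-V'\|\le C\sqrt n\,D,\qquad \sum_k|V_k^\top V_k-V_k'^\top V_k'|^2\le CnD^2 .
$$

We join the two arrays by a half circle in a space of twice the dimension:

$$
Z_k(t)=\frac12\begin{pmatrix}V_k+V_k'+\cos t\,(V_k-V_k')\\ \sin t\,(V_k-V_k')\end{pmatrix},\qquad 0\le t\le\pi .
$$

Direct computation gives $|Z_k|\le C$, $\|\dot Z\|=\frac12\|V-V'\|$, and

$$
\frac d{dt}Z_k^\top Z_k=-\frac{\sin t}2\,\big(V_k^\top V_k-V_k'^\top V_k'\big). \tag{10}
$$

Extend $(g,g')$ to a standard Gaussian $\omega\in\mathbb R^{4m}$. Then

$$
\langle\xi_i,\varphi\rangle=-\int_0^\pi\omega\cdot U_t(\omega)\,dt,\qquad U_t(\omega)=n^{-1/2}\sum_k\varphi_k\dot Z_k\nabla\psi(Z_k^\top\omega).
$$

Both $U_t$ and $\Delta U_t$ equal $n^{-1/2}\dot Z$ applied to a vector whose $k$-th block has norm at most $C|\varphi_k|$. Hence $|U_t|,|\Delta U_t|\le CD$. Since $\nabla^2\psi$ is symmetric,

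$$
\mathrm{div}\,U_t=\frac1{2\sqrt n}\sum_k\varphi_k\,\mathrm{Tr}\Big[\nabla^2\psi(Z_k^\top\omega)\,\frac d{dt}Z_k^\top Z_k\Big],
$$

so (10) gives $|\mathrm{div}\,U_t|\le CD$. As $\omega\cdot U_t=\mathrm{Div}\,U_t+\mathrm{div}\,U_t$, Lemma 7 proves (9).

**Step 2: decoupling.** Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^m$ with at most $9^m$ points. Separating the diagonal of $\Xi\Xi^\top$ gives

$$
\|\Xi\|^2\le C+2\max_{u\in\mathcal N}\Big|\sum_{i\ne j}u_iu_j\langle\xi_i,\xi_j\rangle\Big| .
$$

The off-diagonal sum is four times the average, over all $T\subset[m]$, of

$$
\sum_{i\in T}u_i\langle\xi_i,y\rangle,\qquad\text{where } y=\sum_{j\notin T}u_j\xi_j .
$$

The vector $y$ is independent of $(\xi_i)_{i\in T}$, and $|y|\le\|\Xi\|$. By (9) and the exponential Markov inequality,

$$
\sum_{i\in T}\langle\xi_i,y\rangle^2\le CD^2Am\,|y|^2
$$

with probability at least $1-18^{-m}e^{-Am}/5$. A union bound over $u$ and $T$ and Cauchy–Schwarz give $\|\Xi\|^2\le C+CD\sqrt{Am}\,\|\Xi\|$. This implies (8). ∎

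## Appendix D. Proofs of Lemmas 9 and 10

For numbers $z_1,\dots,z_m$, a random half satisfies

$$
\mathbb E_I\Big|\frac1m\sum_iz_i-\frac1{m'}\sum_{i\in I}z_i\Big|^2\le\frac C{m^2}\sum_i|z_i|^2 . \tag{11}
$$

For even $m$, the difference equals $m^{-1}\sum_i\pm(z_{2i-1}-z_{2i})$ with independent signs. For odd $m$, discarding $z_m$ first changes the mean by at most $C|z|/m$.

### D.1 Proof of Lemma 9

The second term of $D(\Psi,O\Psi')$ does not depend on $O$. By (11), its expectation is at most $C/\sqrt m$.

For the first term, let $Y=\Psi/\sqrt n$ and $Y'=\Psi'/\sqrt n$. The rows $y_i$ of $Y$ have norm at most $\nu=C/\sqrt m$. We may assume $m$ is even. Indeed, setting the last row to zero and multiplying the others by $\sqrt{m/(m-1)}$ changes $Y$ by at most $C\nu$.

Consider $K=Y^\top Y$ and $K'=Y'^\top Y'$ on the row space of $Y$, which has dimension at most $m$. Write the polar decomposition $Y=UK^{1/2}$. The map $Y'v\mapsto UK'^{1/2}v$ is an isometry on the range of $Y'$. It extends to an isometry $O:\mathbb R^{m'}\to\mathbb R^m$, which can be chosen measurably. Then

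$$
\|Y-OY'\|\le\|K^{1/2}-K'^{1/2}\| .
$$

We use the identity

$$
K'^{1/2}-K^{1/2}=\frac2\pi\int_0^\infty s^2\big[(K+s^2)^{-1}-(K'+s^2)^{-1}\big]\,ds .
$$

Put $G_s=(K+s^2)^{-1/2}$ and $F_s=G_s(K'-K)G_s$. The integrand has norm at most $1$, and it equals $s^2G_s[\mathrm{Id}-(\mathrm{Id}+F_s)^{-1}]G_s$. Its norm is therefore at most $\min\{1,2\|F_s\|\}$.

Now $K'-K=\sum_i\pm(y_{2i-1}y_{2i-1}^\top-y_{2i}y_{2i}^\top)$ with independent signs. By (F2),

$$
\mathbb E\|F_s\|\le C\sqrt{\log m}\,\max_i|G_sy_i|\,\|G_sKG_s\|^{1/2}\le C\sqrt{\log m}\,\frac\nu s\min\Big\{1,\frac{\nu\sqrt m}s\Big\}.
$$

Splitting the integral at $\nu$ and $\nu\sqrt m$ gives $\mathbb E\|K^{1/2}-K'^{1/2}\|\le C\nu\log^{3/2}m$. ∎

### D.2 Proof of Lemma 10

**Construction.** Draw random halves $I_1,\dots,I_{L-1}$, independent of each other and of $\theta$. Put $O_0=\mathrm{Id}_d$ and $\Phi'^0_k=x_k$. For $l=1,\dots,L-1$, define

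$$
W'^l=(W^lO_{l-1})_{I_l},\qquad \Psi^l_k=\frac{\tilde\sigma(W^lO_{l-1}\Phi'^{\,l-1}_k)}{\sqrt m},\qquad \Phi'^l=\sqrt{m/m'}\,\Psi^l_{I_l}.
$$

Let $O_l=O(\Psi^l,I_l)$ be given by Lemma 9, and finally put $a'=a_{I_{L-1}}$. The arrays $\Phi'^l$ are then the normalized features of $\theta'$. Both $\Phi'^l$ and $O_l$ depend only on $W^1,\dots,W^l$ and $I_1,\dots,I_l$.

**Relative entropy.** Split $\theta$ into blocks $\theta^l=W^l$, appending $a_i$ to the $i$-th row of the last block. Let $\mathrm K(Z\mid Z')$ denote the expected relative entropy of the conditional law of $Z$ given $Z'$, with respect to its Gaussian reference law. Then

$$
\mathrm K(\theta'^l\mid\theta'^{<l})\le\mathrm K(\theta'^l\mid\theta^{<l},I_{\le l})\le\mathrm K(\theta^l_{I_l}\mid\theta^{<l},I_l)\le\tfrac12\mathrm K(\theta^l\mid\theta^{<l}).
$$

The first inequality is convexity, since $\theta'^{<l}$ is a function of $(\theta^{<l},I_{<l})$. The second is data processing. Under the conditioning $O_{l-1}$ is fixed, and multiplication by it maps a reference Gaussian row at width $m$ to one at width $m'$. The third is (F3), because $I_l$ and its complement in $[2m']$ have the same law. Summing over $l$ and using the chain rule proves part 1.

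**Approximation.** Under $\gamma_m$, the matrix $W^{l+1}$ is independent of $\Phi^l$ and $O_l\Phi'^l$. Apply Lemma 8 with $A$ replaced by a large multiple of it, and use (F1) for $a$. Outside an event of probability $e^{-(A+2)m}$,

$$
|a|\le C\sqrt{Am},\qquad D(\Phi^{l+1},\Psi^{l+1})\le C\big(\sqrt A\,D(\Phi^l,O_l\Phi'^l)+m^{-1/2}\big)\quad(1\le l\le L-2).
$$

Under $Q$, that event has probability at most $e^{-2m}\le\beta/2$.

Let $f''(x_k)=\mathrm{Re}(a\cdot\Psi_k^{L-1})/\sqrt m$. The half $I_l$ is independent of $\Psi^l$ and $a$. By Lemma 9, (11) and Markov's inequality, with probability at least $1-\beta/2$,

$$
\max_lD(\Psi^l,O_l\Phi'^l)\le\frac{C\log^{3/2}m}{\beta\sqrt m},\qquad \|f''-f_{\theta'}\|_n\le\frac{C|a|}{\beta m}.
$$

Since $\Psi^1=\Phi^1$, the triangle inequality and induction give

$$
D(\Phi^{L-1},\Psi^{L-1})\le\frac{CA^{(L-2)/2}\log^{3/2}m}{\beta\sqrt m}.
$$

Part 2 follows from $\|f_\theta-f''\|_n\le C|a|\,m^{-1/2}D(\Phi^{L-1},\Psi^{L-1})$. ∎

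## Appendix E. Proof of Proposition 11

Let $m_0=m$ and $m_{j+1}=\lfloor m_j/2\rfloor$, stopping at $m_J=1$. For $j<J$, define

$$
\beta_j=\frac1{4\lfloor\log_2m_j\rfloor^2},\qquad u_0=Am,\qquad u_{j+1}=\frac{u_j/2+\log2}{1-2\beta_j}.
$$

Then $\beta_j\ge e^{-m_j}$. The product $\prod_j(1-2\beta_j)^{-1}$ is bounded by a universal constant, so $u_j\le CAm_j$.

For each $\tau$, let $q_j$ be the largest number such that $\gamma_{m_j}(X_\tau\ge q_j)\ge e^{-u_j}$. We take $q_\tau=q_0$. Then $\gamma_m(X_\tau>q_\tau)\le e^{-Am}$, and $q_\tau\ge0$ by the symmetry $a\mapsto-a$.

**One step of the chain.** Let $Q$ be $\gamma_{m_j}$ conditioned on $\{X_\tau\ge q_j\}$, so that $Q\le e^{u_j}\gamma_{m_j}$. By Lemma 10, with probability at least $1-\beta_j$ under $Q$,

$$
\|f_\theta-f_{\theta'}\|_n\le\epsilon_j:=CA^{(L-1)/2}\log^{7/2}(m_j)/\sqrt{m_j}. \tag{12}
$$

We choose a threshold $t_j=t_j(\tau)$ such that, with probability at least $1-2\beta_j$ under $Q$,

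$$
X_\tau(\theta)-X_\tau(\theta')\le t_j. \tag{13}
$$

If $m_j>n$, take $t_j=\epsilon_j$ and use Cauchy–Schwarz.

If $m_j\le n$, put $\lambda=\sqrt{Am_jn}/\epsilon_j$ and define

$$
Z_\tau=\mathbb E_{\theta\sim\gamma_{m_j},\,\theta'}\Big[\mathbf 1_{(12)}\,e^{\lambda(X_\tau(\theta)-X_\tau(\theta'))}\Big],\qquad t_j=\frac{\log(1+Z_\tau)+u_j+\log(1/\beta_j)}\lambda .
$$

Under $Q$, the probability that (12) holds and (13) fails is at most $e^{u_j-\lambda t_j}Z_\tau\le\beta_j$, as required. The joint law of $(\theta,\theta')$ in the definition of $Z_\tau$ does not depend on $\tau$. Hence $\mathbb E_\tau Z_\tau\le e^{\lambda^2\epsilon_j^2/(2n)}$, and Jensen's inequality gives

$$
\mathbb E_\tau t_j\le C\epsilon_j\sqrt{Am_j/n}\le CA^{L/2}\log^{7/2}(en)/\sqrt n .
$$

By (13), $Q'(X_\tau\ge q_j-t_j)\ge1-2\beta_j$. Lemma 10 also gives $\mathrm{KL}(Q'\|\gamma_{m_{j+1}})\le u_j/2$. It follows from (F3) that

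$$
\gamma_{m_{j+1}}(X_\tau\ge q_j-t_j)\ge e^{-u_{j+1}},
$$

and therefore $q_j\le q_{j+1}+t_j$.

**End of the chain.** At width one, $|f_\theta|\le C|a|$. With $\lambda=\sqrt n/C$, this gives $\mathbb E_\tau\mathbb E_{\gamma_1}e^{\lambda X_\tau}\le2$. Markov's inequality gives $\lambda q_J\le u_J+\log\mathbb E_{\gamma_1}e^{\lambda X_\tau}$, so $\mathbb E_\tau q_J\le CA/\sqrt n$.

Finally, $q_0\le q_J+\sum_{j<J}t_j$. At most $\log_2n$ indices $j<J$ have $m_j\le n$. The remaining terms sum to at most $CA^{(L-1)/2}\log^{7/2}(en)/\sqrt n$. This proves the proposition. ∎

## Appendix F. Proof of Proposition 12

Choose $B=Cb^L\ge b^L$ so that $|\Phi_k^l|\le B$ and $|f_\theta(x_k)|\le B$ on $\mathcal G_b$. Put $N=\lceil M^5\rceil$. The constant in $M$ is taken large enough to absorb the other constants below, and $M^{O(1)}$ denotes a power of $M$ with a universal exponent.

If $m\le N^3$, take $\lambda=\sqrt{Amn}/B$ and

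$$
q_\tau=\lambda^{-1}\Big(Am+\log\big(1+\mathbb E_\gamma\mathbf 1_{\mathcal G_b}e^{\lambda X_\tau}\big)\Big).
$$

Markov's inequality gives the measure bound, and Jensen's inequality gives $\mathbb E_\tau q_\tau\le CB\sqrt{Am/n}$.

From now on $m>N^3$. We construct a fixed set $\mathcal N\subset[-B,B]^n$ with $\log|\mathcal N|\le M^{O(1)}$. It will approximate $(f_\theta(x_k))_k$ within $\epsilon$ in every coordinate, for all $\theta\in\mathcal G_b$ outside a set of measure $e^{-Am}$. Adding $0$ to $\mathcal N$, we may then take

$$
q_\tau=\epsilon+\max_{v\in\mathcal N}\frac{\tau\cdot v}n,\qquad \mathbb E_\tau q_\tau\le\epsilon+B\sqrt{\frac{2\log|\mathcal N|}n}.
$$

**Step 1: a low-dimensional comparison network.** Fix $(k_1,\dots,k_N)\in[n]^N$. For $0\le j<N$, let $\Pi_j^l$ be the orthogonal projection onto the span of $\Phi^l_{k_1},\dots,\Phi^l_{k_j}$. Define the 1-Lipschitz map

$$
\pi_j^l(v)=\big(\Pi_j^lv,\ |v-\Pi_j^lv|\big),
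$$

whose values lie in a space of dimension at most $N$. For $1\le l\le L-1$, $z$ in the range of $\Pi_j^{l-1}$, and $g$ standard Gaussian in $\mathbb R^m$, put

$$
T_j^l(z,s)=\mathbb E_g\,\pi_j^l\big(\sigma(W^lz+sg)/\sqrt m\big).
$$

For the output layer, put $T_j^L(z,s)=a\cdot z/\sqrt m$. On $\mathcal G_b$, the maps $T_j^2,\dots,T_j^L$ are $Cb$-Lipschitz. Define the errors

$$
e_j^l(k)=\big|\pi_j^l(\Phi_k^l)-T_j^l(\pi_j^{l-1}(\Phi_k^{l-1}))\big|,\qquad e_j^L(k)=\frac{|a\cdot(\Phi_k^{L-1}-\Pi_j^{L-1}\Phi_k^{L-1})|}{\sqrt m}.
$$

**Step 2: the errors are small for some $j$.** Fix $l\le L-1$. Condition on values of the lower layers for which $\max_k|\Phi_k^{l-1}|\le B$. Let $\mathcal H_j$ be the increasing sequence of sigma-algebras generated by $W^l\Pi_j^{l-1}$.

The maps $\pi_j^l$ and $T_j^l$ are $\mathcal H_j$-measurable, and $e_j^l(k_{j+1})$ is $\mathcal H_{j+1}$-measurable. Write $(z,s)=\pi_j^{l-1}(\Phi^{l-1}_{k_{j+1}})$. Given $\mathcal H_j$, the vector $W^l\Phi^{l-1}_{k_{j+1}}$ has the law of $W^lz+sg$. Thus $e_j^l(k_{j+1})$ has the law of $|F(g)-\mathbb EF(g)|$ for some $(CB/\sqrt m)$-Lipschitz map $F$ into $\mathbb R^N$.

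Apply (F1) to $\langle\lambda,F\rangle$ and average over a Gaussian $\lambda\in\mathbb R^N$. This gives

$$
\mathbb E\Big[\exp\frac{m\,e_j^l(k_{j+1})^2}{CB^2}\ \Big|\ \mathcal H_j\Big]\le2^N .
$$

Multiply these bounds over $j$, apply Markov's inequality, and take a union bound over the layers and the $n^N$ sequences. Note that $N^2+N\log n\le2m$. For $\theta\in\mathcal G_b$ outside a set of measure $e^{-Am}/2$, every sequence then satisfies

$$
\sum_{j<N}\sum_{l<L}e_j^l(k_{j+1})^2\le CAB^2 .
$$

The vectors $\Phi^{L-1}_{k_{j+1}}-\Pi_j^{L-1}\Phi^{L-1}_{k_{j+1}}$ are orthogonal, so $\sum_je_j^L(k_{j+1})^2\le b^2B^2\le B^3$. Outside a further set of measure $e^{-Am}/2$, a chi-square bound gives $|W^1\Pi_j^0|^2\le CmN$ for all sequences and all $j$.

For a parameter $\theta$ satisfying these bounds, choose the sequence greedily, with $k_{j+1}$ maximizing $\sum_le_j^l(k)^2$ over $k$. Then some $j<N$ satisfies

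$$
\max_k\sum_le_j^l(k)^2\le CAB^3/N .
$$

Propagating these errors through the Lipschitz maps gives

$$
\max_k\big|f_\theta(x_k)-T_j^L\circ\dots\circ T_j^1(\pi_j^0(x_k))\big|\le CB\sqrt{AB^3/N}\le\epsilon/2 .
$$

The same estimate holds for each intermediate state.

**Step 3: counting comparison networks.** Let $\mathcal A$ be the set of functions $(z,s)\mapsto\psi(w\cdot z,s)$ on the unit ball of $\mathbb R^N$, where $|w|\le1$ and $\psi:[-1,1]^2\to[-1,1]$ is 1-Lipschitz. We first cover its convex hull in the uniform norm.

For $r\in(0,1)$, discretizing $w$ and $\psi$ gives an $r$-net of $\mathcal A$ of logarithmic size at most $CN/r^2$. The unit ball has an $r$-net of logarithmic size at most $CN/r$. By Hoeffding's inequality on the latter net, each element of the convex hull is within $Cr$ of an average of $\lceil CN/r^3\rceil$ elements of $\mathcal A$. So the convex hull has an $r$-net of logarithmic size at most $CN^2/r^5$.

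Use orthonormal coordinates on the ranges of the projections, padded with zeros, and restrict each $T_j^l$ to the ball of radius $2B$. For $l<L$, let $w_i$ be the rows of $W^l\Pi_j^{l-1}$. They satisfy $m^{-1}\sum_i|w_i|^2\le Cb^2N$.

Write $T_j^l(z,s)=(z',s')$. Each coordinate of $z'$ has the form

$$
m^{-1/2}\sum_iu_i\,\mathbb E\sigma(w_i\cdot z+sg_i),\qquad |u|\le1 .
$$

Also define $v(z,s)=m^{-1}\sum_i\mathbb E\sigma(w_i\cdot z+sg_i)^2$. The expectations in these two sums are functions of $(w_i\cdot z/|w_i|,s)$. Their sup norms and Lipschitz constants are at most $CB(1+|w_i|)$ and $CB^2(1+|w_i|)^2$, respectively. After rescaling the domain, $v$ and the coordinates of $z'$ therefore belong to $M^{O(1)}$ times the convex hull of $\mathcal A$.

The quantity $v-|z'|^2-s'^2$ is the total variance of $\pi_j^l(\sigma(W^lz+sg)/\sqrt m)$, which is at most $CNB^2/m$ by (F1). Hence $s'$ is within $CB/N$ of $(v-|z'|^2)^{1/2}$.

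It follows that each $T_j^l$ with $l<L$ is uniformly within $\epsilon/(CB)$ of a member of a fixed family of logarithmic size $M^{O(1)}$. The same holds for the linear map $T_j^L$, whose coefficient vector has norm at most $b$. The map $\pi_j^0$ is determined by $(k_1,\dots,k_j)$, for which there are at most $(n+1)^N$ choices.

Replacing the maps $T_j^l$ by their approximations changes each state by at most $\epsilon/2$, by the Lipschitz bounds on the original maps. In particular, all states remain in the ball of radius $2B$. The resulting output vectors, clipped to $[-B,B]$, form the required set $\mathcal N$. ∎
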